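# Washout Periods in Stochastic Bandits with Delayed Composite Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandits with delayed composite anonymous feedback, an adversary spreads each reward over $d$ rounds and the player sees only the total arriving in each round. We ask whether the player can gain from a *placebo*, an arm known to pay zero. We show that a placebo can lower the optimal coefficient of $\log T$ in the regret by a factor of order $d$. When there are many arms with small gaps, an arm with gap $\Delta$ and variance $\sigma^2$ contributes order $\sigma^2/\Delta+d$ without a placebo, and order $1+\sigma^2/\Delta+\sqrt{d\sigma^2/\Delta}$ with one. We give an algorithm for each setting and prove lower bounds that match up to universal constants, for every delay and every number of arms. The gain comes from testing the variances of many arms at once between two washout periods.

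## 1 Introduction

A multi-armed bandit player pulls an inferior arm in order to learn about it. In the standard model, there is therefore no reason to pull an arm that is known to pay nothing.

Many applications depart from that model because an action takes effect slowly and overlaps with other actions. Garg and Akash [1] capture this with stochastic delayed composite anonymous feedback (SDCAF). Each pull generates a random reward, an adversary spreads it over $d$ rounds, and only the sum due in each round is observed. They adapt the algorithm of Pike-Burke et al. [2] and discard its *bridge period*, a stretch of play separating consecutive phases, since their confidence bounds do not benefit from it.

The motivating example in [1] is a clinical trial. Such trials often use a different kind of separation, the *washout period*, during which no treatment is given. Can a washout reduce regret? It forfeits about $d$ rounds of reward, and the error it removes is at most $d$ however long an arm is played. It thus appears useless for estimating means.

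We show that washouts are useful for certifying *variances*. A player who knows that an arm has little noise can rule it out quickly. But the adversary can hold back enough reward to absorb fluctuations of order $d$, so a noisy arm can pass for a quiet one. Excluding this costs order $d\log T$ for each arm with a small gap. A washout forces out everything that was held back. If many arms are played between two washouts and their combined total barely fluctuates, then all of them are quiet. The arms can therefore share the cost of the washouts.

We determine the resulting rates. The table gives the order of the coefficient of $\log T$ per suboptimal arm, for $K\ge d$ arms with common gap $\Delta\le 1/d$ and common variance $\sigma^2$. Here $v=\sigma^2/\Delta$.

| Setting | Coefficient per arm |
|---|---|
| No delay [6, 7] | $1+v$ |
| SDCAF, previous upper bound [1] | $1/\Delta$ |
| SDCAF without a placebo (Theorems 1 and 3) | $v+d$ |
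| SDCAF with a placebo (Theorems 2 and 4) | $1+v+\sqrt{dv}$ |

The lower bound in the third row applies to every consistent policy that pulls the placebo $o(\log T)$ times. In particular, bridge periods filled with ordinary arms cannot replace washouts.

### 1.1 Related Work

Aggregated anonymous feedback was introduced in [2] for random delays, and composite anonymous feedback in [3] for nonstochastic losses. The closest results to ours are the gap-dependent bounds of [1] and of Wang, Wang and Huang [4]. The latter treats i.i.d. reward vectors and does not need to know $d$. Both bounds have a leading term of order $\sum_i\Delta_i^{-1}\log T$, and neither paper considers a placebo. Wan, Sun and Zhang [5] use an adversary who reschedules losses to mask differences between arms in the nonstochastic problem. Our adversaries use the same freedom to mask noise.

Without delays, variance-dependent regret is classical [6, 7], and it can be obtained from batch means alone [8, 9]. Our first algorithm is close in spirit to these works. Guessing an instance and then verifying it is a known approach to structured bandits [10, 11], and pooled testing goes back to Dorfman [12]. In switchback experiments, burn-in periods are used to reduce carryover bias [13]. We know of no earlier work in which washouts serve to certify variances.

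## 2 Problem Definition

There are $K\ge2$ arms. Arm $i$ has an unknown law $\nu_i$ on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. The player knows the horizon $T$ and the delay parameter $d\ge1$.

In round $t$ the player chooses $I_t$, and a fresh reward $R_t\sim\nu_{I_t}$ is drawn. A possibly randomized adversary, who sees all actions and rewards so far, writes $R_t=\sum_{s=0}^{d-1}R_t^{(s)}$ with $R_t^{(s)}\ge0$. The player observes $X_t=\sum_{s=0}^{d-1}R_{t-s}^{(s)}$, where terms with $t-s<1$ are zero. This is the SDCAF setting. In the setting *with a placebo* there is also an arm $0$ whose reward is known to be $0$.

Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $N_i$ be the number of pulls of arm $i$. The regret is
$$\mathcal R_T(\nu)=\sup_{\text{adversaries}}\ \sum_i\Delta_i\,\mathbb E[N_i],$$
where placebo pulls are charged like all others. A policy is *consistent* if $\mathcal R_T(\nu)=o(T^\alpha)$ for every $\alpha>0$ and every instance $\nu$.

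We state our bounds for instances with a unique best arm, labelled $1$. For $i\ge2$ put
$$v_i=\sigma_i^2/\Delta_i,\qquad a_i=1+v_i+\sqrt{dv_i}.$$
The rates without and with a placebo will be
$$\Phi_0=\sum_{i\ge2}\min\Big\{v_i+d,\frac1{\Delta_i}\Big\},\qquad 
\Phi_1=\inf_{\lambda\ge e}\bigg[\frac d{\log\lambda}+\sum_{i\ge2}\min\Big\{\lambda a_i,\frac1{\Delta_i}\Big\}\bigg].$$

The constants $c,C>0$, and those implicit in $\asymp$, are universal. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\nu$, $K$ and $d$ fixed.

If $\Delta_i\le1/d$ for all $i\ge 2$, then with $A=\sum_{i\ge2}a_i$ the rates simplify to
$$\Phi_0\asymp\sum_{i\ge2}(v_i+d),\qquad \Phi_1\asymp A+\frac d{\log(2+d/A)}.$$
For the upper estimate of $\Phi_1$, take $\lambda=\max\{e,\sqrt{d/A}\}$. For the lower estimate, note that the sum in $\Phi_1$ is at least $A/3$ and at least $\min\{\lambda A,d\}$.

## 3 Algorithms

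Algorithm 1 uses no placebo, and Algorithm 2 uses one. They differ only in Step 2. We describe the idea before giving the analysis.

A short pilot guesses the best arm and assigns every other arm a budget $\beta_i$. An audit then checks that $\sigma_i^2$ is at most of order $\beta_i\Delta_i$. After this check, Bernstein's inequality rules out arm $i$ with regret of order $\beta_i\log T$. If any check fails, the player reverts to an elimination algorithm.

The *reading* of an interval of rounds is the sum of $X_t$ over it. Its *true total* is the sum of $R_t$ over it. A *run* is an interval spent on one arm. Both algorithms stop when round $T$ is reached.

> **Algorithm 1: Separate audits**
>
> **Initialization:** $\ell=\lceil(\log T)^{1/3}\rceil$, $\varepsilon=\ell^{-1/4}$, $\kappa=2^{15}$.
>
> **Step 1: Pilot.** Play each arm $i\ge1$ for $2\ell$ runs of length $\ell$, with readings $Y_1,\dots,Y_{2\ell}$. Set
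> $$\hat\mu_i=\min\Big\{1,\frac{\sum_jY_j}{2\ell^2}\Big\},\qquad \tau_i=\varepsilon+\frac1{2\ell^2}\sum_{j=1}^\ell(Y_{2j}-Y_{2j-1})^2 .$$
> Let $\hat\imath$ maximize $\hat\mu_i$. For $i\ne\hat\imath$ set $\hat\Delta_i=\hat\mu_{\hat\imath}-\hat\mu_i-2\varepsilon$. If some $\hat\Delta_i\le0$, go to Fallback. Otherwise set $\hat v_i=\tau_i/\hat\Delta_i$. These values fix the lengths of Steps 2 and 3. If the combined length exceeds $\varepsilon^{-1}\log T$, go to Fallback.
>
> **Step 2: Audit.**
>
> *Design.* Set $\lambda=e$, $\rho=5d$, and $\beta_i=\min\{\hat v_i+d,1/\hat\Delta_i\}$ for $i\neq\hat\imath$. Arm $i$ is *audited* if $\beta_i<1/\hat\Delta_i$. Each audited arm forms its own *pool*. A *measurement* of this pool is the reading of a run of length $L_i=\lfloor d^2/(\beta_i\hat\Delta_i)\rfloor$.
>
> *Test.* Take $M=\lceil4\log T/\log\lambda\rceil+\ell$ pairs of measurements of each pool. A pair *agrees* if its readings differ by at most $\rho$. A pool *passes* if at least $M/2$ pairs agree. If some pool does not pass, go to Fallback.
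>
> **Step 3: Confirm.** Put $\hat\Delta_{\hat\imath}=\min_{i\ne\hat\imath}\hat\Delta_i$ and $\beta_{\hat\imath}=1/\hat\Delta_{\hat\imath}$. Play each arm $i\ge1$ for one run of length
> $$n_i=\big\lceil(192\kappa\beta_i\log T+8d)/\hat\Delta_i\big\rceil,$$
> and let $\tilde\mu_i$ be its reading divided by $n_i$. If $\tilde\mu_{\hat\imath}-\tilde\mu_i>\hat\Delta_i/2$ for all $i\ne\hat\imath$, commit to $\hat\imath$ for the remaining rounds. Otherwise go to Fallback.
>
> **Fallback.** Start with arms $1,\dots,K$. In phase $j=1,2,\dots$, play each surviving arm for a run of length $2^j$. Drop every arm whose observed average in this phase is more than $2r_j$ below the largest, where $r_j=\sqrt{2^{-j}\log T}+2^{-j}d$.

> **Algorithm 2: Pooled audits with washouts**
>
> Follow Algorithm 1, with this design in Step 2.
>
> Set $\rho=4$ and $\hat a_i=1+\hat v_i+\sqrt{d\hat v_i}$. Let $\beta_i=\min\{\lambda\hat a_i,1/\hat\Delta_i\}$ for $i\ne\hat\imath$, with $\lambda\ge e$ chosen so that $d/\log\lambda+\sum_{i\ne\hat\imath}\beta_i$ is at most twice its infimum.
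>
> Arm $i$ is audited if $\beta_i<1/\hat\Delta_i$. It then has length $L_i=\lfloor1/(\hat a_i\hat\Delta_i)\rfloor$ and *load* $L_i\tau_i$. Add the audited arms to a pool one at a time, starting a new pool whenever the current load is at least $1$.
>
> To measure a pool, play the placebo $d-1$ times, then each arm $i$ of the pool $L_i$ times, then the placebo $d-1$ times. The measurement is the reading of everything after the first washout.

### 3.1 Regret Analysis for Algorithm 1

The analysis uses only the following property of the feedback.

**Lemma 1.** *The reading of an interval differs from its true total by at most $d$. The two are equal if the interval is preceded by $d-1$ placebo rounds and ends with $d-1$ placebo rounds.*

The pilot need not be very reliable. It is enough that its failure probability is small compared with $\varepsilon$.

**Lemma 2.** *If arm 1 is the unique best arm, then the event*
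$$G=\big\{\hat\imath=1,\ \text{ and }\ \Delta_i/2\le\hat\Delta_i\le\Delta_i,\ \ \sigma_i^2\le\tau_i\le\sigma_i^2+\Delta_i/d\ \text{ for all }i\ge2\big\}$$
*has probability $1-O(\varepsilon^2)$.*

The audit protects the player when the pilot is wrong.

**Lemma 3.** *For either algorithm, conditionally on the history through the pilot:*

*(i) A pool containing an arm with $\sigma_i^2>\kappa\beta_i\hat\Delta_i$ passes with probability at most $1/T$.*

*(ii) On $G$, each pool fails with probability at most $e^{-\ell/8}$.*

**Theorem 1.** *Algorithm 1 is consistent. On every instance with a unique best arm,*
$$\limsup_{T\to\infty}\mathcal R_T(\nu)/\log T\le C\,\Phi_0 .$$

### 3.2 Regret Analysis for Algorithm 2

With exact totals, about $1/(\beta\Delta_i)$ pulls per measurement suffice to detect a variance of order $\beta\Delta_i$. These pulls take up a share $v_i/\beta$ of the noise allowed in a pool. Arm $i$ therefore pays about $dv_i/\beta$ towards the washouts and about $\beta$ for confirmation. Balancing the two costs explains the term $\sqrt{dv_i}$.

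**Lemma 4.** *In Algorithm 2 every pool has load at most $2$, and there are at most $1+d^{-1}\sum_{i\text{ audited}}\hat a_i$ pools.*

**Theorem 2.** *Algorithm 2 is consistent. On every instance with a unique best arm,*
$$\limsup_{T\to\infty}\mathcal R_T(\nu)/\log T\le C\,\Phi_1 .$$

Appendix A proves Lemmas 1–4 and both theorems.

## 4 Lower Bounds

We first show that a player who avoids washouts cannot improve on Algorithm 1.

**Theorem 3.** *Let $\nu_1,\dots,\nu_K$ be any laws on $[1/4,3/4]$ with a unique best arm. Consider a consistent policy that either has no placebo, or satisfies $\mathbb E[N_0]=o(\log T)$ on $\nu$ uniformly over adversaries. Then*
$$\liminf_{T\to\infty}\mathcal R_T(\nu)/\log T\ge c\,\Phi_0 .$$

Next we show that $\Phi_1$ cannot be improved as a function of the gaps and variances. A *three-point instance* has arbitrary means $\mu_i\in[1/3,2/3]$ and arbitrary variances $\sigma_i^2\in[0,1/512]$. Arm $i$ pays each of $\mu_i\pm1/16$ with probability $128\sigma_i^2$, and pays $\mu_i$ otherwise. Noiseless arms are included.

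**Theorem 4.** *On every three-point instance with a unique best arm, every consistent policy with a placebo satisfies*
$$\liminf_{T\to\infty}\mathcal R_T(\nu)/\log T\ge c\,\Phi_1 .$$

Both proofs compare $\nu$ with an instance in which one suboptimal arm receives extra noise of mean $2\Delta_i$. The adversary hides the accumulated noise until it reaches order $d$ or the player performs a washout. At that point the player learns at most one sum. We bound the information in this sum by an inequality for a random walk killed outside an interval. For Theorem 4, we also show that the natural noise of the arms limits how much one sum can reveal about all of them together. Appendix B contains the proofs.

## 5 Conclusion and Future Work

An arm known to be worthless can lower the leading term of the regret in SDCAF by a factor of order $d$. It lets the player certify many variances through shared measurements, and the rates $\Phi_0$ and $\Phi_1$ quantify the benefit.

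Our results are asymptotic in $T$, and we have not optimized the constants. One direction for further work is to find the horizon at which washouts begin to pay. Another is to determine the exact coefficient with a placebo for general reward laws, where features beyond the mean and variance may matter.

## Appendix A: Regret Analysis for Algorithms 1 and 2

**Proof of Lemma 1.** The reading equals the true total, plus the reward pending just before the interval, minus the reward pending at its end. Each pending amount lies in $[0,d-1]$, and it is zero after $d-1$ placebo rounds. ∎

**Proof of Lemma 2.** By Lemma 1 and Chebyshev's inequality, $|\hat\mu_i-\mu_i|\le\varepsilon$ with probability $1-O(\varepsilon^2)$.

Let $S_1,\dots,S_{2\ell}$ be the true totals of the pilot runs of arm $i$, and let $D_j=(S_{2j}-S_{2j-1})/\sqrt{2\ell}$. The $D_j$ are independent, with
$$\mathbb ED_j^2=\sigma_i^2,\qquad \mathbb ED_j^4\le\frac{\ell+3\ell^2}{4\ell^2}\le1.$$
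Hence $\ell^{-1}\sum_jD_j^2$ is within $\varepsilon/2$ of $\sigma_i^2$, except with probability at most $4/(\ell\varepsilon^2)=4\varepsilon^2$. Replacing true totals by readings changes the square root of this average by at most $2d/\sqrt{2\ell}=o(\varepsilon)$.

So, with probability $1-O(\varepsilon^2)$, all arms satisfy $|\hat\mu_i-\mu_i|\le\varepsilon$ and $\sigma_i^2\le\tau_i\le\sigma_i^2+2\varepsilon$. These inequalities imply $G$ once $\varepsilon$ is small enough. ∎

**Proof of Lemma 4.** The load of arm $i$ is at most $\hat v_i/\hat a_i$. This is at most $1$. It is also at most $\hat a_i/d$, because $\hat a_i^2\ge d\hat v_i$. By construction, every pool has load at most $2$, and every pool but the last has load at least $1$. ∎

**Proof of Lemma 3.** Given the pilot, the true totals of the measurements of a pool are i.i.d. with variance $W=\sum_{i\in\text{pool}}L_i\sigma_i^2$. Let $S,S'$ be two of them.

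We use the Berry–Esseen theorem in the following form [14]. For a sum of independent centered variables in $[-1,1]$ with total variance $s^2$, the distribution function is uniformly within $1/s$ of that of $N(0,s^2)$. Applied to $S-S'$, it gives
$$\mathbb P(|S-S'|\le x)\le\frac{2x/\sqrt{2\pi}+2}{\sqrt{2W}}\le\frac{2x}{\sqrt W}\qquad(x\ge1).\tag{1}$$

(i) Each $L_i$ is the floor of a number at least $1$, so it is at least half that number. In Algorithm 1 this gives $W>\kappa d^2/2=(128d)^2$, while agreement implies $|S-S'|\le7d$. In Algorithm 2 it gives $W>\kappa\lambda/2=128^2\lambda$, while agreement means $|S-S'|\le4$.

In both cases (1) bounds the probability of the stated event for $S-S'$ by $1/(4\sqrt\lambda)$. These events are independent across pairs. The pool therefore passes with probability at most
$$2^M(4\sqrt\lambda)^{-M/2}=\lambda^{-M/4}\le1/T .$$

(ii) On $G$ we have $\sigma_i^2\le\tau_i$. In Algorithm 1, $W\le d^2\hat v_i/\beta_i\le d^2$, and $|S-S'|\le3d$ implies agreement. In Algorithm 2, $W\le2$ by Lemma 4, and $|S-S'|\le4$ implies agreement. By Chebyshev's inequality these sufficient events have probability at least $3/4$. They are independent across pairs, so Hoeffding's inequality bounds the failure probability by $e^{-M/8}\le e^{-\ell/8}$. ∎

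**Proof of Theorems 1 and 2.**

*Fallback.* Condition on the history when Fallback starts. By Lemma 1 and Hoeffding's inequality, an observed average in phase $j$ is within $r_j$ of the arm's mean except with probability $2/T^2$. With probability at least $1-2K/T$ this holds for all arms and phases. Then no best arm is dropped, and a suboptimal arm $i$ is dropped once $4r_j<\Delta_i$. The conditional expected regret of Fallback is therefore $O(\log T)$ on every instance.

*Confirmation.* Condition on the history before Step 3, and suppose that $\sigma_i^2\le\kappa\beta_i\hat\Delta_i$. This holds automatically for unaudited arms, including $\hat\imath$. Since $\hat\Delta_i\le1$, we have $\beta_i\ge1$. By Bernstein's inequality, the true average of the run deviates from $\mu_i$ by $\hat\Delta_i/8$ or more with probability at most
$$2\exp\Big(-\frac{n_i\hat\Delta_i^2/64}{3\kappa\beta_i\hat\Delta_i}\Big)\le\frac2T .$$
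Also $d/n_i\le\hat\Delta_i/8$. Thus, if all the variance bounds are valid, then with probability at least $1-2K/T$,
$$|\tilde\mu_i-\mu_i|<\hat\Delta_i/4\quad\text{for all }i.\tag{2}$$
Under (2), the algorithm cannot commit to a suboptimal arm. Under (2) and $G$, it commits to arm 1.

*Consistency.* If some variance bound is invalid, Lemma 3(i) shows that Step 3 is reached with probability at most $1/T$. So, on every instance, a wrong commitment has probability at most $2K/T$ and contributes $O(1)$ regret. The pilot takes $o(\log T)$ rounds, and Steps 2 and 3 take at most $\varepsilon^{-1}\log T$ rounds. Together with the bound for Fallback, this proves consistency.

*Leading term.* Let arm 1 be the unique best arm. On $G$, the planned length of Steps 2 and 3 is uniformly $O(\log T)$, so the length restriction is inactive for large $T$. The variance bounds are also valid on $G$, since audited arms have $\beta_i\hat\Delta_i\ge\tau_i$.

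By Lemma 2, Lemma 3(ii) and (2), Fallback is used with probability $o(1)$ and contributes $o(\log T)$. Steps 2 and 3 contribute $O(\varepsilon^2)\,\varepsilon^{-1}\log T=o(\log T)$ on the complement of $G$. It remains to bound their cost on $G$, where Step 3 costs at most
$$384\kappa\sum_{i\ge2}\beta_i\log T+O(1).$$

In Algorithm 1, an audited arm has $\beta_i\ge d$, so one measurement costs $L_i\Delta_i\le2d^2/\beta_i\le2\beta_i$. Step 2 thus costs at most $16\sum_{i\ge2}\beta_i\log T+o(\log T)$. On $G$ we have $\hat v_i\le2v_i+2/d$, which gives $\sum_{i\ge2}\beta_i\le3\Phi_0$. This proves Theorem 1.

In Algorithm 2, we have $L_i\Delta_i\le2\le2\hat a_i$, and the washouts of one measurement cost at most $2d$. By Lemma 4, measuring every pool once costs at most $2d+4\sum_{i\text{ audited}}\hat a_i$. Step 2 thus costs at most
$$\Big(\frac{16d}{\log\lambda}+32\sum_{i\ge2}\beta_i\Big)\log T+o(\log T).$$
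On $G$ we have $\hat a_i\le5a_i$ and $1/\hat\Delta_i\le2/\Delta_i$. The choice of $\lambda$ then gives $d/\log\lambda+\sum_{i\ge2}\beta_i\le10\Phi_1$. This proves Theorem 2. ∎

## Appendix B: Proofs of the Lower Bounds

Throughout this appendix, the policy is consistent, the laws $\nu_1,\dots,\nu_K$ are supported in $[1/4,3/4]$, and arm 1 is the unique best arm.

### B.1 Change of measure

Let $P$ be the law of a record that determines the player's actions, under $\nu$ and some adversary. Let $Q$ be its law under some adversary and a fixed instance in which arm 1 is suboptimal. The Bretagnolle–Huber inequality [15, Theorem 14.2] gives
$$P(N_1\le T/2)+Q(N_1>T/2)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$
By consistency, the left side is $o(T^{\alpha-1})$ for every $\alpha>0$. Hence
$$\liminf_{T\to\infty}\mathrm{KL}(P,Q)/\log T\ge1.\tag{3}$$

We first record a form of the classical bound [7].

**Lemma 5.** $\displaystyle\liminf_{T\to\infty}\mathcal R_T(\nu)/\log T\ge\frac1{15}\sum_{i\ge2}(1+v_i)$.

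*Proof.* Let the adversary pay each reward immediately. Replacing $\nu_i$ by $\nu_i'$ gives $\mathrm{KL}(P,Q)=\mathbb E[N_i]\,\mathrm{KL}(\nu_i,\nu_i')$ [15, Lemma 15.1].

The law $\nu_i'=(\nu_i+5\Delta_i\delta_1)/(1+5\Delta_i)$ has mean above $\mu_1$, and $\mathrm{KL}(\nu_i,\nu_i')\le5\Delta_i$. If $v_i\ge2$, we may instead use the law with density $1+2(x-\mu_i)/v_i$ with respect to $\nu_i$. Its mean is $\mu_i+2\Delta_i$. The divergence is at most $4\Delta_i/v_i$, because $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$.

By (3), $\liminf\Delta_i\mathbb E[N_i]/\log T$ is at least $1/5$, and at least $v_i/4$ when $v_i\ge2$. ∎

### B.2 A random walk inequality

A *lazy step* equals $-1,0,1$ with probabilities $1/4,1/2,1/4$. Fix an integer $h\ge1$. Let $\Gamma$ be the transition matrix of the lazy walk on $\{-h+1,\dots,h-1\}$, killed on reaching $\pm h$, and put $p_m(z)=\Gamma^m(0,z)$. We need the following Harnack-type inequality. The first part of its proof is a standard total positivity argument [16].

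**Lemma 6.** *For $|z|<h$ and integers $m,k\ge0$,*
$$p_{m+k}(z)\ge p_m(z)\,e^{-k/h^2}\Big(1+\frac{2k}{m+1}\Big)^{-2}.$$

*Proof.* Let $f_m$ be the column vector $(p_m(0),\dots,p_m(h-1))$. By symmetry, $f_{m+1}=\Lambda f_m$ for a tridiagonal matrix $\Lambda$. Its diagonal entries are $1/2$, its $(0,1)$ entry is $1/2$, and its other entries next to the diagonal are $1/4$.

All $2\times2$ minors of $\Lambda$ are nonnegative. Indeed, the subtracted product is nonzero only for adjacent principal minors, and these are at least $1/4-1/8$. The matrix $[f_0,f_k]$ also has nonnegative $2\times2$ minors, since $f_0=(1,0,\dots,0)$. By Cauchy–Binet, so does $[f_m,f_{m+k}]=\Lambda^m[f_0,f_k]$. Therefore
$$p_m(0)\,p_{m+k}(z)\ge p_m(z)\,p_{m+k}(0),$$
and it suffices to treat $z=0$.

Diagonalizing $\Gamma$ in the sine basis gives
$$p_m(0)=\frac1h\sum_{j=0}^{h-1}e^{-mg_j},\qquad g_j=-2\log\cos\frac{(2j+1)\pi}{4h}.$$
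Here $g_0\le\tan^2(\pi/(4h))\le h^{-2}$. The sequence $\gamma_j=g_j-g_0$ is increasing and convex with $\gamma_0=0$, so $\gamma_{\lfloor j/2\rfloor}\le\gamma_j/2$. Put $F(x)=\sum_je^{-x\gamma_j}$. Using $u\le e^{u/2}$, we get for $x>0$
$$-xF'(x)\le\sum_je^{-x\gamma_j/2}\le\sum_je^{-x\gamma_{\lfloor j/2\rfloor}}\le2F(x).$$
Thus $x^2F(x)$ is nondecreasing. For $m\ge1$ this yields
$$p_{m+k}(0)\ge p_m(0)\,e^{-k/h^2}(1+k/m)^{-2},$$
which implies the claim. For $m=0$ and $k\ge1$, start this bound from $p_1(0)=1/2$. It gives $p_k(0)\ge e^{-k/h^2}/(2k^2)$, which also suffices. The case $k=0$ is trivial. ∎

### B.3 An adversary that hides noise

Assume $d\ge8$ and let $h=\lfloor d/8\rfloor$, so that $h\ge d/16$. Fix a possibly empty set $H$ of suboptimal arms with three-point laws, and put $q_j=512\sigma_j^2$ for $j\in H$.

**Rewards.** We write each non-placebo reward as $R_t=V_t+\zeta_t/16$, with a visible part $V_t$ and a hidden part $\zeta_t$. Under $\nu$ they are as follows.

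- For an arm outside $H$, take $V_t=R_t$ and $\zeta_t=0$.
- For an arm $j\in H$, take $V_t=\mu_j$. A coin with success probability $q_j$ decides whether the round has an *own step*. If so, $\zeta_t$ is an independent lazy step. Otherwise $\zeta_t=0$.

For placebo rounds put $V_t=\zeta_t=0$.

For a suboptimal arm $i$ and a number $1\le y\le\min\{h,1/(64\Delta_i)\}$, define an alternative instance. Put $\theta=1/(2y)$ and $r=64y\Delta_i\le1$. Each pull of arm $i$ now adds to $\zeta_t$ an independent *extra step* $\xi\in\{-1,0,1\}$, with
$$\mathbb P(\xi=\pm1)=\tfrac r4(1\pm\theta)^2 .$$
This raises the mean of arm $i$ by $r\theta/16=2\Delta_i$ and keeps its rewards in $[0,1]$. We regard the extra step as preceding any own step in the same round.

An adversary who sees only $R_t$ can sample its components from their conditional law given $R_t$. We may therefore assume that the adversary knows them.

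**Windows and blocks.** Divide time into *windows* of $4h$ rounds. A window is *sparse* if it contains more than $2h$ placebo pulls. The adversary will make payments only in the last round of each window. Given the player's random seed, all actions in a window are then determined before it starts.

A counter $Z$, initially zero, adds up the own and extra steps. The current *block* closes, and $Z$ is reset to zero, in three cases:

- (a) as soon as $|Z|=h$;
- (b) at the end of a window, if the next window is sparse;
- (c) at the end of round $T$.

Rule (a) is applied first, so (b) or (c) may close an empty block. The *outcome* of a block is its closing position together with its *value*, which is $Z$ just before the reset.

Let $Z_w$ be the counter at the end of window $w$, after (a) and before (b), with $Z_0=0$. Then $|Z_w|<h$. The adversary can compute $Z_w$ at the end of window $w$ without knowing the seed, because it depends only on past steps and on which past windows were sparse.

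**Payments.** For each non-placebo pull in window $w$, the adversary defers $(2+\zeta_t)/16$ to the end of window $w+1$. For each of the first $2h$ such pulls, it defers a further $(h+Z_{w-1})/(32h)$. The rest is paid at the end of window $w$.

All parts are nonnegative, since $|\zeta_t|\le2$ and $V_t\ge1/4$. No part is delayed by more than $8h-1\le d-1$ rounds. This is therefore a valid adversary under either instance.

Suppose window $w$ ends at time $t$ and has $n$ non-placebo pulls, and put $f=\min\{1,n/(2h)\}$. Then
$$\sum_{s\le t}X_s=\sum_{s\le t}V_s-\frac n8+\frac1{16}\Big[\sum_{s\le t-4h}\zeta_s-f\,(h+Z_{w-1})\Big].\tag{4}$$
Consider the blocks closed before window $w$ starts. If the window is not sparse, then $f=1$ and the bracket is the sum of their values minus $h$. If it is sparse, the sum in the bracket is the sum of their values, and $Z_{w-1}$ is the last of these values (or zero if $w=1$). In both cases the payment depends on the hidden steps only through blocks that have already closed.

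**The record.** Let $\Omega$ consist of the player's seed and tables of the visible parts and coins for all rounds and arms. It has the same law under both instances. The *record* consists of $\Omega$ and the outcomes of all blocks. By (4) and induction over windows, the record determines the actions. Let $P$ be its law under $\nu$, and let $Q_{i,y}$ be its law under the alternative. Note that $P$ does not depend on $i$ or $y$.

Unless indicated otherwise, expectations below are under $P$. Let $B$ be the number of blocks. In block $b$, let $n_{b,i}$ be the number of pulls of arm $i$, and let $m_b$ be the number of own steps.

**Lemma 7.**
$$y\,\mathrm{KL}(P,Q_{i,y})\le96\Delta_i\,\mathbb E[N_i]+2y\,\mathbb E\sum_{b=1}^B\log\Big(1+\frac{256\,y\Delta_i\,n_{b,i}}{m_b+1}\Big).$$

*Proof.* We use the chain rule over blocks. Condition on $\Omega$ and on earlier outcomes of positive $P$-probability. By (4), the actions taken while the current block stays open are fixed. The block thus follows a fixed schedule of steps, with a fixed deadline at which (b) or (c) would close it. Write $P(\omega)$ and $Q(\omega)$ for the conditional probabilities of an outcome $\omega$.

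Let $P(\omega)>0$, and suppose that $\omega$ involves $m$ own steps and $n$ pulls of arm $i$. If the block reaches its deadline with value $z$, where $|z|<h$, then $P(\omega)=p_m(z)$. Otherwise it closes at an own step with value $\pm h$, and $P(\omega)=p_{m-1}(h-1)/4$. In both cases
$$P(\omega)=\chi\,p_{m'}(z'),\qquad \chi\in\{1,1/4\},\quad |z'|<h,\quad m'+1\ge(m+1)/2 .$$

Let $\bar\omega$ be the outcome with the same closing position and the opposite value. Negating every step maps the paths that produce $\omega$ bijectively to those that produce $\bar\omega$. By Cauchy–Schwarz, $\sqrt{Q(\omega)Q(\bar\omega)}$ is at least the sum, over paths producing $\omega$, of the geometric mean of the probabilities of the path and its negative.

In this geometric mean, own steps keep their probabilities. An extra step has weight $r(1-\theta^2)/4$ at each of $\pm1$, and weight $1-r(1+\theta^2)/2$ at $0$. Its killed transfer matrix is therefore
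$$(1-r)I+r(1-\theta^2)\Gamma,$$
which commutes with $\Gamma$. Expand the $n$ factors of this form. With $k\sim\mathrm{Binomial}(n,r)$, we obtain
$$\sqrt{Q(\omega)Q(\bar\omega)}\ge\chi\,\mathbb E_k\big[(1-\theta^2)^kp_{m'+k}(z')\big]\ge P(\omega)\,\mathbb E_k\big[e^{-\psi(k)}\big],$$
where
$$\psi(k)=k(2\theta^2+h^{-2})+2\log\Big(1+\frac{4k}{m+1}\Big).$$
The second inequality uses Lemma 6 and $1-\theta^2\ge e^{-2\theta^2}$. Since $\psi$ is concave, Jensen's inequality gives $\mathbb E_k[e^{-\psi(k)}]\ge e^{-\psi(nr)}$.

As $P(\omega)=P(\bar\omega)$, the conditional divergence of the block equals
$$\sum_\omega P(\omega)\log\frac{P(\omega)}{\sqrt{Q(\omega)Q(\bar\omega)}}.$$
It is therefore at most the conditional expectation of $\psi(nr)$. Finally, $y\le h$ gives
$$r(2\theta^2+h^{-2})=\frac{32\Delta_i}y+\frac{64y\Delta_i}{h^2}\le\frac{96\Delta_i}y .$$
Summing over blocks proves the lemma. ∎

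**Lemma 8.** *Let $W_b=\sum_{j\in H}q_jn_{b,j}$. Then*
$$\mathbb E[B]\le1+\frac{\mathbb E[N_0]}{2h}+\frac1{2h^2}\sum_{j\in H}q_j\mathbb E[N_j],\qquad \mathbb E\sum_{b=1}^B\frac{W_b}{m_b+1}\le4\,\mathbb E[B].$$

*Proof.* Use the filtration generated by the seed and all past rounds, including their coins and hidden steps. Blocks close at stopping times.

Rule (c) applies once, and rule (b) applies at most $N_0/(2h)$ times. To count applications of (a), take the sum of the squared values of the closed blocks, add $Z^2$, and subtract half the number of own steps so far. This is a martingale starting at zero. Each application of (a) contributes $h^2$ to the sum, and the expected number of own steps is $\sum_{j\in H}q_j\mathbb E[N_j]$. The first bound follows.

Within a block, let $m$ and $W$ be the running values of $m_b$ and $W_b$, and put $u=W/2-m\log2$. Since $1-q/2\le e^{-q/2}$, the process $e^u$ is a supermartingale starting at $1$. Also $W/(m+1)\le2e^u+2$. By optional stopping, the conditional expectation of $W_b/(m_b+1)$ at the start of block $b$ is at most $4$. Summing over blocks gives the second bound. ∎

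### B.4 Proof of Theorem 3

Take $H=\varnothing$, so that every $m_b$ is zero. Put $y_i=\min\{\lfloor d/8\rfloor,1/(64\Delta_i)\}$.

Suppose $y_i\ge1$, so that the construction above applies. The inequality $\log(1+xx')\le\log(1+x)+x'$ for $x,x'\ge0$ gives
$$\log(1+256y_i\Delta_in)\le\log(1+512y_i^2)+\frac{\Delta_in}{2y_i}.$$
By Lemma 7,
$$y_i\,\mathrm{KL}(P,Q_{i,y_i})\le97\Delta_i\mathbb E[N_i]+2y_i\log(1+512y_i^2)\,\mathbb E[B].$$
Lemma 8 and the hypothesis on $N_0$ give $\mathbb E[B]=o(\log T)$. The law $P$ is the same for all $i$, so we may apply (3) and add the resulting bounds:
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\ge\frac1{97}\sum_{i:\,y_i\ge1}y_i .$$

For every $i\ge2$ we have $\min\{d,1/\Delta_i\}\le64\max\{1,y_i\}$. Hence
$$\Phi_0\le64\sum_{i\ge2}(1+v_i)+64\sum_{i:\,y_i\ge1}y_i .$$
Lemma 5 controls the first sum, and the theorem follows. ∎

### B.5 Proof of Theorem 4

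The function $U(\lambda)=\sum_{i\ge2}\min\{\lambda a_i,1/\Delta_i\}$ is positive, continuous and nondecreasing. If $U(e)\ge d$, take $\lambda=e$. Otherwise take $\lambda>e$ with $U(\lambda)\log\lambda=d$. In both cases $\Phi_1\le2U(\lambda)$.

Put
$$u_i=\min\{\lambda a_i,1/\Delta_i\},\qquad y_i=\frac{u_i}{144},\qquad H=\{i\ge2:\ y_i>1+v_i\},\qquad Y=\sum_{i\in H}y_i .$$
Then $\Phi_1\le288\big(Y+\sum_{i\ge2}(1+v_i)\big)$. By Lemma 5, it suffices to prove that $\liminf\mathcal R_T(\nu)/\log T\ge cY$ when $H\ne\varnothing$.

*The alternatives are admissible.* We claim that $v_i\le d$ and $u_i\le9d$ for $i\in H$. If $\lambda>e$, then $v_i<u_i\le U(\lambda)<d$. If $\lambda=e$, then $v_i>d$ would give $u_i\le3ev_i$, contradicting $i\in H$. So $v_i\le d$ and $u_i\le3ed\le9d$.

It follows that $1<y_i\le d/16\le h$, and in particular $d>16$. Also $y_i\le1/(64\Delta_i)$. The construction of Section B.3 therefore applies with this $H$ to every pair $(i,y_i)$ with $i\in H$.

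*The information in one block.* For $i\in H$ we have $a_i\le1+2\sqrt{dv_i}$, so $a_i^2\Delta_i\le2\Delta_i+8d\sigma_i^2$. Since $y_i\le\lambda a_i/144$, this gives
$$256\,y_i^2\Delta_i\le\lambda^2(\Delta_i+dq_i).$$
Define
$$G_b=\sum_{i\in H}\Delta_in_{b,i}+\frac{dW_b}{m_b+1}.$$
Jensen's inequality with weights $y_i/Y$ yields
$$\sum_{i\in H}y_i\log\Big(1+\frac{256y_i\Delta_in_{b,i}}{m_b+1}\Big)\le Y\log\Big(1+\frac{\lambda^2G_b}Y\Big)\le8G_b+2d.\tag{5}$$
For the last inequality, if $\lambda=e$ the middle expression is at most $e^2G_b$. If $\lambda>e$, it is at most $2Y\log\lambda+G_b\le2d+G_b$.

*Summing over blocks.* Write $\mathcal R=\mathcal R_T(\nu)$. By Lemma 8, $\mathbb E\sum_bG_b\le\mathcal R+4d\,\mathbb E[B]$. Sum Lemma 7 over $i\in H$ and apply (5) to get
$$\sum_{i\in H}y_i\,\mathrm{KL}(P,Q_{i,y_i})\le112\,\mathcal R+68\,d\,\mathbb E[B].\tag{6}$$

Each placebo pull costs $\mu_1\ge1/3$, so $\mathbb E[N_0]\le3\mathcal R$. For $j\in H$ we have $q_j=512v_j\Delta_j\le512d\Delta_j$. Since $d/h\le16$, Lemma 8 gives
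$$d\,\mathbb E[B]\le d+(24+2^{16})\,\mathcal R .$$
The right side of (6) is therefore at most $C\mathcal R+68d$. By (3), the left side is at least $(Y-o(1))\log T$. Hence $\liminf\mathcal R_T(\nu)/\log T\ge Y/C$, as required. ∎
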